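# A randomized, normwise backward stable algorithm for projection and linear programming with an operation count independent of the precision

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a randomized algorithm that projects a point on a polyhedron, or solves a linear program, in floating-point arithmetic. Its number of operations is polynomial in the dimensions alone: it depends neither on the unit roundoff $u$ nor on any condition number. With high probability, the answer is exact for data at normwise relative distance $O(u)$ from the input. The constant is absolute for linear programming and polynomial in the dimensions for projection. We assume the standard model of rounding errors, without overflow or underflow, and that $u$ is known and below an inverse polynomial in the dimensions. The degree of the operation count is very large.

**Keywords** Orthogonal projections · Linear programming · Strongly polynomial algorithm · Backward stability

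**Mathematics Subject Classification** 90C05 · 90C20 · 65G50

## 1 Introduction

Santiago et al. (2019) project a point on two hyperplanes and a box in $O(n^2\log n)$ operations. They report two advantages over interior-point methods: the operation count does not involve the accuracy, and the computed solutions are more accurate. The first is proved in exact arithmetic and the second is observed in experiments. We ask whether both can be proved at once, in rounded arithmetic and for every polyhedron.

Much is known in exact arithmetic. Megiddo and Tamir (1993) handle a fixed number of hyperplanes in linear time. Cui et al. (2026) solve separable quadratic programs with a count that involves only the encoding of the constraint matrix. OpenAI (2026) solved Smale's ninth problem with a strongly polynomial algorithm for linear programming, and Li et al. (2026) lowered its degree.

These bounds do not carry over automatically to rounded arithmetic. In the standard model, even $x+y+z$ cannot be evaluated with small relative error (Demmel et al. 2006). Multiword techniques (Dekker 1971) need properties of rounding that the model does not provide.

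In rounded arithmetic, the simplex method has stable implementations (Bartels and Golub 1969), but no polynomial bound is known for them. The bounds of Vera (1998) and Cucker and Peña (2002) grow with a condition number. Perturbing the data at the level of the roundoff replaces the logarithm of that number by $\log(1/u)$ (Dunagan et al. 2011). Thus the dependence on the accuracy remains, although floating-point computation was the original reason to count arithmetic operations (Traub and Woźniakowski 1982).

We remove this dependence (Theorem 11). With randomization, linear programming and projection acquire a property familiar from linear equations: a number of rounded operations polynomial in the dimensions gives a normwise backward error of order $u$. To our knowledge, this is the first such result for either problem.

The outline of our method is that of OpenAI (2026), as described by Li et al. (2026). Determinants are replaced by short surrogates, and a recursive search over diagonal scalings finds the optimal basis. Lemmas 6, 9 and 10 are versions of those ideas, proved here in the form that we need. Our contribution is to make the scheme work under rounding. We obtain guard digits within the standard model, build the surrogates from inexact comparisons, and give a local step that covers projections. Random perturbation as a stabilizing device is known from Halperin and Shelton (1998) and Banks et al. (2023).

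Section 2 defines the model and the problems, and Sect. 3 develops and analyzes the algorithm. Sections 4 and 5 contain an example and an application. Section 7 lists limitations and open questions.

Throughout, $A$ is an $m\times n$ matrix, $N=m+n+2$, and $\|\cdot\|$ is the largest modulus of an entry. We write $a\lesssim b$ for $a\le N^{O(1)}b$. A rational number is *short* if its encoding length is polynomial in $N$. The symbol $\log$ denotes the logarithm in base 2.

## 2 The problem

We use the standard model (Higham 2002). Each operation $+,-,\times,/,\sqrt{\ }$ returns the exact result times $1+\delta$, where $|\delta|\le u$. An adversary who sees the past of the computation may choose each $\delta$. Comparisons and sign changes are exact, and there is no overflow or underflow.

The machine also has a discrete memory and random bits. A rational number held in that memory can be loaded with relative error at most $u$. *Cost* counts both floating-point and bit operations. The number $u$ is given, and $0<u\le N^{-C}$ for a sufficiently large constant $C$.

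We consider two problems, in which $a_i^T$ is the $i$th row of $A\neq0$:

$$
\begin{aligned}
(L)\quad&\min\ c^Tx &&\text{s.t. } Ax=b,\ x\ge0,\\
(P)\quad&\min\ \|x-\overline x\|_2 &&\text{s.t. } a_i^Tx=b_i\ (i\in E),\quad a_i^Tx\le b_i\ (i\notin E).
\end{aligned}
$$

In $(L)$ we assume $m\le n$ and $b,c\ne0$. In $(P)$ we assume $|E|\le n$.

An *answer* is a vector or the report "no solution". It is *stable* if it is exactly correct for some data satisfying

$$
\begin{aligned}
(L):\quad&\|A'-A\|=O(u)\|A\|,&&\|b'-b\|=O(u)\|b\|,&&\|c'-c\|=O(u)\|c\|;\\
(P):\quad&\|A'-A\|\lesssim u\|A\|,&&\|b'-b\|\lesssim u(\|b\|+\|A\|\|\overline x\|),&&\|\overline x'-\overline x\|\lesssim u\|\overline x\|.
\end{aligned}
$$

**Lemma 1** *It suffices to treat data of norm at most 2, with $\overline x=0$, and to do the following for some data at distance $O(u)$. Either report correctly that there is no solution, or approximate a solution $x'$ by a vector $x$ with $x_j=x'_j(1+O(u))$ in $(L)$ and $\|x-x'\|\lesssim u\|x'\|$ in $(P)$.*

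*Proof* In $(P)$, replace $b$ by the computed value of $b-A\overline x$, and return $\overline x$ if this is zero. Divide $A,b,c$ by their norms. These operations, and the rescaling of the output, commit errors within the stated bounds.

In $(L)$ we then have $x=\Lambda x'$, with $\Lambda$ diagonal and $\|\Lambda-I\|=O(u)$. So $x$ is optimal for $(A'\Lambda^{-1},b',\Lambda^{-1}c')$.

In $(P)$, adding $\overline x$ back gives $\overline x'+z$, with $\|\overline x'-\overline x\|\le u\|\overline x\|$ and $\|z-x'\|\lesssim u\|x'\|$. Write $z=\lambda Qx'$, with $Q$ orthogonal and $|\lambda-1|+\|Q-I\|\lesssim u$. The output is the projection of $\overline x'$ for the matrix $A'Q^T$ and the right-hand side $\lambda b'+A'Q^T\overline x'$. □

We now put the optimality conditions of both problems in one form. We define an affine space $\mathcal A$ of vectors $(z_i^+,z_i^-)_{i\in J}$ and a family $\mathcal F$ of polynomials in the data. Certain sign vectors $\sigma\in\{\pm1\}^J$ are *bases* and have a *volume* $V(\sigma)$. All others have volume zero.

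For $(L)$, let $J=\{1,\dots,n\}$ and $\mathcal A=\{(x,c-A^Ty):Ax=b,\ y\in\mathbb R^m\}$. Put $F=\{i:\sigma_i=1\}$. Then $\sigma$ is a basis if $|F|=m$, and $V(\sigma)=(\det A_F)^2$. The family $\mathcal F$ consists of these volumes, the minors of order $m$ of $[A\ b]$, and the minors of order $m+1$ of $[A^T\ c]$.

For $(P)$, let $J=\{1,\dots,m\}\setminus E$, $g_i=(a_i,-b_i)$ and $g_0=(0,\dots,0,1)$. Put

$$\mathcal A=\Big\{(y_i,-g_i^Tv)_{i\in J}:\ v=g_0-\sum_{i=1}^m y_ig_i,\quad g_i^Tv=0\ \ (i\in E)\Big\}.$$

Here $F=E\cup\{i:\sigma_i=1\}$. The vector $\sigma$ is a basis if $|F|\le n+1$, and $V(\sigma)$ is the Gram determinant of $G_F=(g_i)_{i\in F}$. The family $\mathcal F$ consists of the constant 1 and the polynomials

$$\det\big([G_S\ g_i]^T[G_S\ g_j]\big),\qquad S\subseteq\{1,\dots,m\},\quad |S|\le n,\quad i,j\in\{0,\dots,m\}\setminus S.\tag{1}$$

In both cases, $\mathcal F$ has $2^{O(N)}$ members. Each is a nonzero integer polynomial in at most $N^2$ variables, of degree at most $2N$, whose coefficients have moduli summing to at most $N^{2N}$. The data are *generic* if no member vanishes. We write $z^\sigma=(z_i^{\sigma_i})_{i\in J}$.

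**Lemma 2** *For generic data, the following hold.*

1. *For each basis, $\mathcal A$ is given by a tableau $z^\sigma=M^\sigma z^{-\sigma}+q^\sigma$, with $M^\sigma+(M^\sigma)^T\succeq0$. Each entry is zero or a signed quotient of two members of $\mathcal F$, by a formula that does not depend on the data.*
2. *If $\sigma'$ differs from a basis $\sigma$ on the set $S$, then $V(\sigma')/V(\sigma)=\det M^\sigma_{SS}$.*
3. *Call a basis optimal if $q^\sigma>0$ and, in $(P)$, $|F|\le n$. The problem has a solution if and only if it has an optimal basis. A solution is then the basic solution of $F$ in $(L)$, and the least-norm solution of $a_i^Tx=b_i$ $(i\in F)$ in $(P)$.*

*Proof* The tableaux are principal pivot transforms of a skew-symmetric matrix in $(L)$ and of a Gram matrix in $(P)$. Assertions 1 and 2 follow from Cramer's rule and the standard properties of these transforms (Cottle et al. 1992). For $(L)$, Assertion 3 is duality for a nondegenerate program.

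Suppose that $(P)$ has a feasible point $x$. Let $v$ be the projection of $g_0$ on the cone defined by $g_i^Tv=0$ $(i\in E)$ and $g_i^Tv\le0$ $(i\in J)$. The cone contains $(x,1)$, so $v\ne0$. By genericity, at most $n$ constraints are tight at $v$. They form a basis with $q^\sigma\ge0$, and genericity gives $q^\sigma>0$.

Conversely, the basic solution of an optimal basis has $v_{n+1}=\|v\|_2^2>0$. Then $x=(v_1,\dots,v_n)/v_{n+1}$ satisfies the KKT conditions of $(P)$, with multipliers $y/v_{n+1}$. □

## 3 An algorithm of cost $N^{O(1)}$

### 3.1 Basic results

Fix $k=C_1N^3$, for a large integer constant $C_1$. In this subsection we assume $u\le u_0$, where $u_0=2^{-N^{O(1)}}$ is chosen after all other parameters. Larger values of $u$ are treated in Sect. 3.2.

#### 3.1.1 Evaluation of the tableaux

Let $\theta=2^{-K}$, with $K$ a sufficiently large polynomial in $N$, and let $u\le\theta^2$. A *split number* is a sum $a=a_0+a_1$, where $a_0\in\theta\mathbb Z$ is held exactly in discrete memory and $a_1$ is a floating-point number with $|a_1|\le2\theta$. Split numbers provide $K$ guard digits.

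**Lemma 3** *Let $X$ be a matrix of split numbers with at most $N$ rows and columns, and $\|X\|\lesssim1$. At polynomial cost we can compute split matrices $\hat Q$ and $U$, with $U$ upper triangular, such that*

$$\|QU-X\|+\|\hat Q-Q\|\lesssim\theta u$$

*for an orthogonal matrix $Q$ of determinant 1.*

*Proof* Let $t$ be a floating-point number with $|t|\lesssim 1$. Bisection finds its *digits*, that is, a multiple of $\theta$ within $\theta+O(u(|t|+\theta))$ of $t$.

To split a sum $r+t$ with $r$ rational, add the digits of $t$ to $r$ and round to the nearest $a_0\in\theta\mathbb Z$. Then compute $a_1=t+(r-a_0)$. The error is $O(u(|t|+\theta))$.

In a sum or product of split numbers, the rational parts are combined exactly and all other terms are $\lesssim\theta$. The error is therefore $\lesssim\theta u$. Reading a split number $a$ into a register gives

$$\hat a=(a+O(\theta u))(1+O(u)).\tag{2}$$

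We now construct a Givens rotation for two split numbers $a,b$. After an exact quarter turn, we may assume $|\hat b|\le|\hat a|$. If $|\hat a|\le\theta u$, set $b$ to zero.

Otherwise, let $t_0$ be the digits of $\hat b/\hat a$. Compute $r=b-t_0a$ in split arithmetic and $t_1=\hat r/\hat a$ in floating point. Then $|r|\lesssim\theta$ and $|t_1|\lesssim1$, and (2) gives $|t_1a-r|\lesssim\theta u$. Let $t$ be the split form of $t_0+t_1$. Since $|t_1a|\lesssim\theta$, the splitting error changes $ta$ by $\lesssim\theta u$. Hence $|b-ta|\lesssim\theta u$.

Let $s=1+t^2$ and $\kappa=s^{-1/2}$, and let $\kappa_0$ be the digits of the floating-point value of $\kappa$. We have

$$\kappa-\kappa_0=\frac{1-\kappa_0^2s}{s(\kappa+\kappa_0)}.$$

The numerator has modulus $\lesssim\theta$. Evaluate it in split arithmetic and the rest in floating point. This gives $\kappa$ with error $\lesssim\theta u$.

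Apply the rotation $\kappa\left(\begin{smallmatrix}1&t\\-t&1\end{smallmatrix}\right)$ in split arithmetic, and set the annihilated entry to zero. The result is an exact rotation up to an error $\lesssim\theta u$. Exact rotations preserve the Euclidean norms of earlier errors, and $O(N^2)$ rotations suffice. □

Convert the data to a vector $a^0$ of split numbers, with error $O(u)$. Then draw $\xi$ with independent entries uniform on $[-1,1]$. We call $a^*=a^0+u\xi$ the *perturbed data*. With $K$ random bits per entry, we store $a^*$ in split form with error $O(\theta u)$.

**Lemma 4** *There is $\rho=2^{-N^{O(1)}}$, independent of $K$, such that the following holds with probability at least $1-2^{-N}$. The perturbed data are generic, and $|f(a')/f(a^*)-1|\le 8^{-k}$ whenever $f\in\mathcal F$ and $\|a'-a^*\|\le\rho u$.*

*Proof* Let $d$ be the number of variables, $W=[-2,2]^d$ and $P(\xi)=f(a^0+u\xi)$. Brudnyi and Ganzburg (1973) show that

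$$\sup_W|P|\le\big(4d\,\mathrm{vol}\,W/\mathrm{vol}\,Y\big)^{2N}\sup_Y|P|$$

for every $Y\subseteq W$ of positive measure. So the event $|P(\xi)|\le\vartheta\sup_W|P|$ has probability at most $4d\,2^d\vartheta^{1/(2N)}$. For a suitable $\vartheta=2^{-N^{O(1)}}$, the sum of these probabilities over $\mathcal F$ is at most $2^{-N}$.

By Markov's inequality for polynomials, the partial derivatives of $P$ on $W$ have modulus at most $2N^2\sup_W|P|$. Take $\rho=8^{-k}\vartheta/(2N^4)$. □

From now on we assume that this event holds. We choose $K$ so that all data perturbations of size $\lesssim\theta u$ below are at most $\rho u$. Tableaux and bases refer to $a^*$.

**Corollary 5** *Each $f\in\mathcal F$ can be evaluated at $a^*$ with relative error at most $4^{-k}$, at polynomial cost.*

*Proof* A minor is the product of the diagonal entries of the triangular factor of its submatrix. For (1), factor $[G_S\ g_i\ g_j]$, omitting the last column if $i=j$. With $s=|S|$, the value is $\prod_{l\le s}U_{ll}^2$ times $U_{s+1,s+1}U_{s+1,s+2}$, or times $U_{s+1,s+1}^2$ if $i=j$.

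Only products occur. By Lemma 3 and (2), the result has relative error $\lesssim u$ for columns perturbed by $\lesssim\theta u$. A perturbation of $g_0$ is removed by rescaling that column and rotating all columns slightly; the rotation leaves (1) unchanged. Now apply Lemma 4. □

#### 3.1.2 Short surrogates

The numbers $\log|f|$ have no bound in terms of $N$, so we replace them by short rationals. Members of $\mathcal F$ are *submitted* one at a time, with their computed values $\hat f$. Let $[t]$ denote the projection of $t$ on $[-k,k]$.

**Lemma 6** *There is a procedure, of polynomial cost per submission, that divides the submissions into $O(N^2\log N)$ phases. On a submission it either ends the phase or returns a short rational $\tilde\gamma_f$. Within a phase, all integers $\nu_f$ with $\sum|\nu_f|\le k$ satisfy*

$$\Big|\Big[\sum\nu_f\log|f|\Big]-\Big[\sum\nu_f\tilde\gamma_f\Big]\Big|\le2^{-k}.\tag{3}$$

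*Proof* We work with the numbers $\gamma=\log|\hat f|$, without computing them. To find the sign of an affine form in them with short coefficients, clear denominators, form the corresponding product of powers by repeated squaring, and compare it with 1. The sign can be wrong only if the form has modulus at most $2^{N^{O(1)}}u$. By the choice of $u_0$, this is negligible against every tolerance below.

*Decomposition.* We adapt Frank and Tardos (1987). Let $\gamma$ have $d$ entries, let $H\ge2$ be a short integer, and put $B=2^{d^2}(2H)^d$. Start with the residual $\omega=\gamma$. Repeat the following steps while some entry of $\omega$ tests larger than $2HB$ in modulus.

- Choose $j$ with $|\omega_j|\ge\max\{HB,\|\omega\|/2\}$.
- By bisection, approximate $\omega/|\omega_j|$ within $1/(2HB)$ by a rational vector $y$. Keep $y_j=\pm1$, and keep zero the entries already eliminated.
- Find an integer $1\le\kappa\le B$ and $v\in\mathbb Z^d$ with $\|\kappa y-v\|\le1/(2H)$. This takes polynomial time (Lenstra et al. 1982).
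- Put $\lambda=|\omega_j|/\kappa\ge H$ and replace $\omega$ by $\omega-\lambda v$.

Each round eliminates entry $j$ and leaves $\|\omega\|\le\lambda/H$. The residual is stored as a list of short linear forms in $\gamma$. After $L\le d$ rounds, $\gamma=\sum_l\lambda_lv_l+\omega$ with $\|v_l\|\le3B$ and $\|\omega\|\le3HB$. The bounds on the residuals give the following property.

$(*)$ If $\nu\in\mathbb Z^d$, $\|\nu\|_1\le H/2$, and $l$ is the first index with $\nu^Tv_l\ne0$, then $\nu^T\gamma$ has the sign of $\nu^Tv_l$ and modulus at least $H/2$.

Replace $\lambda_l$ by $(8H^2B)^{L-l+1}$, and $\omega$ by a rational approximation within $1/H$. This gives a short vector $\tilde\gamma$ that also satisfies $(*)$. If $\nu$ is orthogonal to every $v_l$, then $|\nu^T(\gamma-\tilde\gamma)|\le\|\nu\|_1/H$.

*Submissions.* We keep a list of *seeds* $\gamma_1,\dots,\gamma_s$, initially empty. Let $D=O(N^2\log N)$ be as fixed below. Given a new value $\gamma_0$, decompose $(\gamma_0,\dots,\gamma_s)$ with $H=8D$. By Gaussian elimination, look for an integer vector $\nu$ orthogonal to all $v_l$, with $\nu_0\ne0$.

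If there is none, add $\gamma_0$ to the seeds and end the phase. Otherwise

$$\gamma_0=\beta-\sum_{j\ge1}(\nu_j/\nu_0)\gamma_j,\qquad |\beta|,\ \|\nu\|_1\le Z,\tag{4}$$

where $Z$ is a short integer known in advance. Approximate $\beta$ within $4^{-k}$ by bisection. Return the right-hand side of (4), with the seeds replaced by their short vector for $H=(4kZ)^{k+2}$. That vector is computed once per phase. A repeated submission receives its earlier value.

*Accuracy.* By (4), a combination as in (3) of computed logarithms equals $\nu'^T\gamma/\kappa+\beta'$, where $\gamma$ is the vector of seeds. Here $\nu'$ is integral, $\|\nu'\|_1\le kZ^{k+1}$, $1\le\kappa\le Z^k$ and $|\beta'|\le kZ$. If $(*)$ applies to $\nu'$, both sums in (3) lie beyond the same end of $[-k,k]$. Otherwise they differ by $O(k4^{-k})$, including the evaluation errors.

*Number of phases.* Suppose that there are $D$ seeds, with polynomials $f_1,\dots,f_D$. Consider the $2^{2^D}$ sums of subfamilies of the products $f_S=\prod_{j\in S}f_j$. Each sum has at most $(2ND+1)^{N^2}$ integer coefficients, of modulus at most $2^DN^{2ND}$. For a suitable $D=O(N^2\log N)$, two of these sums coincide.

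Thus a nonempty sum of distinct terms $\pm f_S$ vanishes. At $a^*$, its two largest terms $f_S$ and $f_{S'}$ differ in modulus by a factor of at most $2^D$. Hence $|\sum_S\gamma_j-\sum_{S'}\gamma_j|\le2D$. When the last seed of $S\triangle S'$ was submitted, $(*)$ forced this relation to be orthogonal to all $v_l$. That seed would not have been added, a contradiction. □

The *surrogate* of $f$ is $\operatorname{sign}(f)2^{\tilde\gamma_f}$. Put $k'=k/(2N+2)$ and $\varepsilon=2^{-k'}$. If an optimal basis exists, denote it by $h$, and put $z_i=q_i^h>0$ and $z_0=1$.

**Lemma 7** *There is a short integer $R$, known in advance, such that each phase has a vector $\alpha\in[-R,R]^J$ with the following property. Let $t_1+\dots+t_r\ge0$ be a valid inequality of one of two kinds:*

1. *every term is a signed product of at most $k/2$ values of the phase or their inverses;*
2. *an optimal basis exists, and every term is such a product with at most two factors, times some $z_i$.*

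*Replace the values by their surrogates and $z_i$ by $2^{\alpha_i}$, where $\alpha_0=0$. The new terms satisfy $\sum\tilde t_j\ge-2r\varepsilon\max|\tilde t_j|$.*

*Proof* For every ordered pair of terms $t,t'$ of the second kind with $y=\log|t/t'|\le k'$, require

$$\log|\tilde t/\tilde t'|\le\max\{y,-k'\}+2^{-k}.$$

These are difference constraints on $\alpha$. Sum them along a simple cycle, which has length at most $N+1$. The unknowns cancel, and there remains a combination of at most $4(N+1)$ logarithms.

The true value of this combination is at most $\sum\max\{y,-k'\}$, which lies in $[-k/2,k/2]$. By (3), its surrogate exceeds that sum by at most $2^{-k}$. So the system has no negative cycle, and shortest paths give a solution with a short bound $R$.

Now divide the inequality by the modulus of its largest true term. Each resulting ratio is within $2\varepsilon$ of its surrogate, by (3) or by the constraints above. Summing proves the claim. □

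#### 3.1.3 Improving a scaling

A vector $p\in\mathbb Q^J$, called a *price*, rescales $z_i^\pm$ by $2^{\mp p_i}$. When an optimal basis exists, define

$$e_i(p)=\alpha_i-h_ip_i,\qquad e(p)=\max_{i\in J}e_i(p).$$

If $e(p)<-R$, then $\operatorname{sign}p=h$. The algorithm knows neither $\alpha$ nor $h$.

**Lemma 8** *Given a short price $p$, we can at polynomial cost either end the phase or find $p'\in p+\{\pm1\}^J$. If an optimal basis exists, then $e(p')\le e(p)-1$.*

*Proof* For a basis $\sigma$, let $\Lambda=\operatorname{diag}(2^{-\sigma_ip_i})$. The scaled tableau is $(\Lambda M^\sigma\Lambda,\Lambda q^\sigma)$, and the scaled volume is $V(\sigma)2^{\sigma^Tp}$. These still satisfy Assertion 2 of Lemma 2. We work with their surrogates, represented by signs and logarithms.

*A basis with a bounded tableau.* Start from any basis, and let $L$ be the norm of its scaled surrogate matrix. While $L>4$, move to the basis of largest scaled surrogate volume among those that differ in at most two coordinates.

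Since $M+M^T\succeq0$, the true tableau satisfies

$$M_{ij}^2\le2M_{ii}M_{jj}+2(M_{ii}M_{jj}-M_{ij}M_{ji})\qquad(i\ne j).$$

The principal minors on the right are volume ratios. By Lemma 7, a move therefore multiplies the volume by at least $\sqrt L>2$.

Expanding $\det M_{SS}$ and using Lemma 7 again, we see that any basis visited later has at most $2N!\,L^N\le L^{N^2}$ times the current volume. So each move closes at least a fraction $1/(2N^2)$ of the logarithmic gap to the last basis visited. The initial gap has a short bound, and the gap exceeds 1 before each move. Hence there are polynomially many moves.

*The local system.* Let $\hat M$ be the final scaled surrogate matrix, so that $\|\hat M\|\le4$. Let $\hat q$ be the scaled surrogate of $q^\sigma$, normalized to norm 1.

By Lemma 7, the principal minors of $\hat M+\hat M^T$ are at least $-N^{O(N)}\varepsilon$. The characteristic polynomial then shows that its eigenvalues are at least $-N^{O(1)}\varepsilon^{1/N}$. Put $\delta=(C_2N)^{-2}$, with $C_2$ large. For $C_1$ large, rounding and a small diagonal shift give short $M,q$ within $\delta/N^4$ of $\hat M,\hat q$, with $M+M^T\succeq0$.

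Suppose that $h$ exists. Take the scaled surrogate solution and divide it by its largest entry $2^{e(p)}$. Let $s$ and $x$ be its $\sigma$ and $-\sigma$ parts. Then $x,s\in[0,1]^J$ and $x^Ts=0$.

The true solution satisfies the tableau equations. It also satisfies $(q^\sigma)^Tz^{-\sigma}=-(z^{-\sigma})^TM^\sigma z^{-\sigma}\le0$. By Lemma 7, there is $\hat\zeta>0$ such that

$$\|s-\hat Mx-\hat\zeta\hat q\|=O(N\varepsilon)(1+\hat\zeta),\qquad \hat q^Tx\le O(N\varepsilon).$$

In particular, $\hat\zeta\le5N$. Thus, for some multiple $\zeta\in[0,5N]$ of $\delta/N^4$, we have $\|s-Mx-\zeta q\|\le\delta$ and

$$x\in[0,1]^J,\quad Mx+\zeta q\ge-\delta\mathbf 1,\quad q^Tx\le\delta,\quad x^T(Mx+\zeta q)\le\delta.\tag{5}$$

For each $i$, test whether (5) has a solution $(x',\zeta')$ with $\zeta'$ on the same grid and $x_i'\ge1/4$. This requires polynomially many convex quadratic programs with short data. They are solved exactly in discrete memory (Kozlov et al. 1979). If $x_i\ge1/4$, the test succeeds.

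Suppose that the test succeeds. Put $a=\delta-q^Tx\ge0$ and $a'=\delta-q^Tx'\ge0$. Then $x^TMx\le\delta+\zeta a$, and similarly for $x'$. The Cauchy–Schwarz inequality and $2\sqrt{\zeta a\zeta'a'}\le\zeta a'+\zeta'a$ give

$$
\begin{aligned}
x'^T(Mx+\zeta q)+x^T(Mx'+\zeta'q)&\le2\sqrt{(\delta+\zeta a)(\delta+\zeta'a')}-\zeta a'-\zeta'a+10N\delta\\&\le O(N\sqrt\delta).
\end{aligned}
$$

Every summand in the two inner products is at least $-\delta$. Since $x'_i\ge1/4$, we get $s_i=O(N\sqrt\delta)<1/4$.

Set $p'_i=p_i-\sigma_i$ if the test succeeds, and $p'_i=p_i+\sigma_i$ otherwise. If $e_i(p)\ge e(p)-2$, then $x_i$ or $s_i$ is at least $1/4$, and $e_i$ decreases by 1. Every other $e_i$ increases by at most 1. □

#### 3.1.4 Searching for the scaling

Repeating Lemma 8 could take on the order of $R$ steps. The following recursion needs only $N^{O(1)}\log R$ steps. It is a simplified form of the price search of OpenAI (2026), which builds on Soleymani and Farina (2026).

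Round $\alpha$ to the nearest integer vector, and let $\Psi$ denote two applications of Lemma 8. Then $e(\Psi(p))<e(p)$. This is the only property of the problem that we use here.

A *slot* is a triple $s=(i,\sigma,b)$, with $i\in J$, $\sigma=\pm1$ and $b\in\mathbb Z\cap[-R,R]$. Put $e_s(p)=b-\sigma p_i$. Let $\mathcal S$ be the set of slots. In the analysis, an index $i$ also denotes its true slot $(i,h_i,\alpha_i)$.

A call at depth $d$ knows the current prices $p^1,\dots,p^d$ of its ancestors. An *expert* at this depth is a pair $(\mathbf s,\ell)$, with $\mathbf s=(s_0,s_1,s_2)\in\mathcal S^3$ and $\ell\in\{0,\dots,d,\infty\}$. Define thresholds and convex functions by

$$\tau(s_0,0)=-R,\qquad \tau(s_0,\ell)=e_{s_0}(p^\ell)\quad(1\le\ell\le d),$$

$$\phi_{\mathbf s,\ell}(p)=\max\{\tau(s_0,\ell),e_{s_1}(p),e_{s_2}(p)\},\qquad\phi_{\mathbf s,\infty}=0.$$

Let $T=O(\log N)$ be odd, with $1.4^TN<2^{T/2}$, and let $\eta=10^{-4}$. Put $r_d=50001$ for $d\ge1$, and let $r_0$ be the least odd integer above $1200\ln(2|\mathcal S|^3)$. Medians are taken coordinatewise. Below, $w$ and $\mu$ are positive functions on the experts.

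**Algorithm 1** Search$(d,w)$

1. If $d=T$, return $\Psi(\operatorname{median}(p^1,\dots,p^T))$ and $\mu\equiv1$.
2. Set $\mu\equiv1$, and perform $r_d$ rounds of Lines 3–6.
3. Choose a minimizer $p^{d+1}$ of $\sum w\mu\phi$, and subgradients $\pi\in\partial\phi(p^{d+1})$ with $\sum w\mu\pi=0$.
4. Form $w'$ by leaving half of each weight $(w\mu)(\mathbf s,\ell)$ in place and moving the other half to $(\mathbf s,d+1)$.
5. Let $(y,\mu')=\text{Search}(d+1,w')$. For each expert, put $\beta=\lfloor-\pi^T\operatorname{sign}(y-p^{d+1})\rfloor\in\{-1,0,1\}$.
6. Multiply $\mu(\mathbf s,\ell)$ by $\;1-\eta+\dfrac{\beta}{20}+\dfrac\eta2\big(\mu'(\mathbf s,\ell)+\mu'(\mathbf s,d+1)\big)$.
7. Return the median of the $r_d$ vectors $y$, and $\mu$.

**Lemma 9** *If an optimal basis exists and the phase does not end, Search$(0,1)$ returns a price $p$ with $e(p)<-R$.*

*Proof* Line 3 gives $\sum w\mu\beta\le0$. By induction, every call therefore satisfies

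$$\sum w\mu\le\sum w.\tag{6}$$

At depth $d$, take $\omega\in\mathbb R^J_{>0}$, $a\in J$ and $\ell\le d$, and write $\tau=\tau(a,\ell)$. Call $(\omega,a,\ell)$ *admissible* if

$$\sum_i\omega_i\le1.4^dN,\qquad\log\omega_i\ge\#\{t\le d:e_i(p^t)>\tau\}\quad(i\in J).$$

The call *fails* for this triple if its output $p$ has $e(p)\ge\tau$. Let $\varrho$ be the probability distribution proportional to $\omega$. With $i,j,j'$ drawn independently from $\varrho$, put

$$\Omega=\mathbb E\ln\mu(a,j,j';\ell)+\mathbb E\ln\mu(i,j,j';\infty).$$

We show by downward induction on $d$ that failure implies $\Omega\ge0.0018\,r_d$.

At depth $T$, admissibility shows that each $i$ has $e_i(p^t)\le\tau$ for more than half of the ancestors. Their median therefore has $e\le\tau$, and $\Psi$ makes the inequality strict. So the call cannot fail.

Consider one round at depth $d<T$, and write $p=p^{d+1}$. Put $G=\max\{\ln\mu'-10,0\}$. The logarithm of the factor in Line 6 is at least

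$$\ln(1-\eta+\beta/20)+\max\{G(\mathbf s,\ell),G(\mathbf s,d+1)\}.$$

Hence the round increases $\Omega$ by at least

$$\mathbb E\ln\big(1-\eta+\beta(a,j,j';\ell)/20\big)+\ln(1-\eta)+H_1+H_2,\tag{7}$$

where

$$H_1=\mathbb E\,G(a,j,j';\ell),\qquad H_2=\mathbb E\max\{G(i,j,j';\infty),G(i,j,j';d+1)\}.$$

Order the indices by decreasing $e_i(p)$, and assign them consecutive subintervals of $[0,1]$ of lengths $\varrho_i$. Let $a_v$ be the index at position $v$, and let $\tau_v=e_{a_v}(p)$.

Obtain $\omega'$ by doubling $\omega_i$ wherever $e_i(p)>\tau_{2/5}$. Then $\sum\omega'\le1.4\sum\omega$, and the new distribution satisfies $\varrho'\le2\varrho$. Thus $\omega'$ is admissible for the child with every threshold at least $\max\{\tau,\tau_{2/5}\}$.

We will use that $e_i(y)<e_i(p)$ implies $\operatorname{sign}(y_i-p_i)=h_i$. There are four cases.

*Case 1: $\tau_{2/5}\le\tau$ and $e(y)<\tau$.* Every true slot that attains the maximum in $\phi$ has $e_j(p)\ge\tau>e_j(y)$. So $\beta\ge0$, and (7) is at least $-0.0003$.

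*Case 2: $\tau_{2/5}\le\tau$ and $e(y)\ge\tau$.* The child fails for $(\omega',a,\ell)$, so its value of $\Omega$ is at least 90. Since $\varrho'\le2\varrho$, we get $4H_1+8H_2\ge70$. Hence (7) is at least $1/2$.

*Case 3: $\tau_{2/5}>\tau$ and $e(y)<\tau_{1/3}$.* With probability at least $1-(2/3)^2=5/9$, one of $e_j(p),e_{j'}(p)$ is at least $\tau_{1/3}$. In that event $\beta=1$. Hence (7) is at least

$$\tfrac59\ln(1.05-\eta)+\tfrac49\ln(0.95-\eta)+\ln(1-\eta)>0.004.$$

*Case 4: $\tau_{2/5}>\tau$ and $e(y)\ge\tau_{1/3}$.* The child fails for the admissible triple $(\omega',a_v,d+1)$, for every $v\in[1/3,2/5]$. If $v$ is uniform on this interval, the law of $a_v$ is at most $15\varrho$. Averaging the induction hypothesis gives $(60+8)H_2\ge70$. Hence (7) is at least $1/2$.

If more than half of the rounds are in Case 1, the median of Line 7 has $e<\tau$. Failure therefore implies

$$\Omega\ge r_d(0.004-0.0003)/2\ge0.0018\,r_d,$$

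which completes the induction.

At the root, take $\omega=\mathbf 1$, $\ell=0$ and any $a$. By (6), $\mu\le2|\mathcal S|^3$. So $\Omega\le2\ln(2|\mathcal S|^3)<0.0018\,r_0$, and the root does not fail. □

**Lemma 10** *Algorithm 1 can be run with short prices and at polynomial cost.*

*Proof* There are $O(r_0\,50001^T)=N^{O(1)}$ rounds in all. The weights $w$ and $\mu$ are short, because each round introduces only fixed rational constants.

Fix the indices, the signs and the label of an expert. Its remaining parameters form a point of $\mathbb Z^3\cap[-R,R]^3$. Consider the planes

$$e_{s_1}(p)=e_{s_2}(p),\qquad e_{s_j}(p)=e_{s_0}(p'),\qquad e_{s_j}(p)=-R\qquad(j=1,2),$$

where $p,p'$ range over the prices generated so far. We keep all weights constant on each face of this arrangement, which has polynomial size.

In fixed dimension, the integer points of a rational polytope can be counted in polynomial time (Barvinok 1994). So we can evaluate $\Phi=\sum w\mu\phi$ and a subgradient at any rational point. The function $\Phi$ is polyhedral, convex and bounded below. The ellipsoid method therefore finds an exact minimizer (Grötschel et al. 1988).

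It remains to keep the prices short. By induction, $\Phi$ is affine on the cells cut out by the hyperplanes $p_i=t$ and $p_i\pm p_j=t$, for $t\in2^{-d}\mathbb Z$ and $|t|\le R_d$. Here $R_0=2R$ and $R_{d+1}=2R+2NR_d$.

The closed cell with the minimizer in its relative interior has $O(N^2)$ defining inequalities, and all its points are minimizers. Take a vertex of this cell. It lies in $2^{-d-1}\mathbb Z^J$ and has norm at most $2NR_d$. This continues the induction and shows that the prices are short.

Finally, one linear program chooses the subgradients of Line 3, using a common convex combination on each face. This keeps the new weights constant on faces. □

### 3.2 The algorithm

**Algorithm 2** StableSolve

1. Normalize the data as in Lemma 1.
2. If $u>u_0$, approximate the data within $O(u)$ by short rationals. Solve that problem exactly (Kozlov et al. 1979), load the answer, and go to Line 7.
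3. Form the perturbed data $a^*$.
4. Run Search$(0,1)$, starting again whenever a phase ends. Let $\sigma$ be the sign vector of its output.
5. If $\sigma$ is not an optimal basis, return "no solution". This test uses Corollary 5.
6. Compute the solution associated with $\sigma$, as described in the proof below.
7. Undo the normalization and return the answer.

**Theorem 11** *In the model of Sect. 2, Algorithm 2 can be run at cost $N^{O(1)}$, with constants independent of $u$ and of the data. For every instance of $(L)$ or $(P)$ as specified there, it returns a stable answer with probability at least $1-2^{-N}$.*

*Proof* The parameters are chosen in the order $C_2$, $k$, $(D,Z,R)$, $\rho$, $K$, $u_0$. None depends on $u$ or on the data. Line 2 has polynomial cost because $\log(1/u_0)=N^{O(1)}$, and it meets the requirements of Lemma 1.

Let $u\le u_0$, and assume the event of Lemma 4. There are $O(N^2\log N)$ phases by Lemma 6. Each has polynomial cost by Lemmas 8 and 10. We stop any run that exceeds this bound, so the cost is also polynomial outside that event.

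If the perturbed problem has a solution, Lemmas 2 and 9, applied to the last phase, show that $\sigma$ is an optimal basis. So a report in Line 5 is correct for $a^*$. By Lemma 4, an optimal basis stays optimal for all data within $\rho u$ of $a^*$.

For Line 6, we solve a square split system $Xx=r$ as follows. Apply Lemma 3 to $[X\ {-r}]^T$ and read the last column of $\hat Q$. By (2), up to relative errors $O(u)$ in its entries, this is an exact null vector of a matrix $[X'\ {-r'}]$ at distance $\lesssim\theta u$. If $X'$ is nonsingular, division by the last entry gives $X'^{-1}r'$ with relative errors $O(u)$.

For $(L)$, use $X=A_F$ and $r=b$. Lemma 4 shows that $X'$ is nonsingular, and Lemma 1 applies.

For $(P)$, the solution is $0$ if $F$ is empty. Otherwise, factor the matrix with columns $a_i$, $i\in F$. Let $U_1$ be the square triangular block, and let $Q_1$ consist of the first $|F|$ columns of $Q$. Solve $U_1^Tv=b_F$ as above. This approximates $v'$, where $U_1'^Tv'=b'_F$.

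The columns of $Q_1U_1'$ are at distance $\lesssim\theta u$ from the $a_i$. They are independent, because their Gram determinant is (1) with $S=F$ and $i=j=0$. By Lemma 2, $x'=Q_1v'$ solves the problem with these normals and right-hand sides. The computed product $x=\hat Q_1v$ satisfies $\|x-x'\|\lesssim u\|x'\|$, and Lemma 1 applies. □

## 4 An example

Consider $(L)$ with

$$A=\begin{pmatrix}1&1\\1&1+t\end{pmatrix},\qquad b=\begin{pmatrix}1\\1+t/2\end{pmatrix},\qquad t=\sqrt u.$$

The only feasible point is $(1/2,1/2)$. For small $u$, truncation to a number of digits fixed in advance makes the two equations identical. The truncated problem accepts $(1,0)$, whose residual $\sqrt u/2$ is far too large. So Line 2 of Algorithm 2 cannot serve for all $u$.

The minors of $[A\ b]$ are $t$, $t/2$ and $-t/2$, and their logarithms are unbounded as $u\to0$. In Lemma 6, one of them becomes a seed and the others are expressed through it. The surrogates preserve their ratios and have a length independent of $u$.

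## 5 Application

The cart-centering model of Santiago et al. (2019) minimizes $\sum f_i^2$ over forces $-1\le f_i\le1$, subject to two terminal equations. This is $(P)$ with $\overline x=0$. Positions and velocities are affine in the forces, so limits on the track and on the speed only add inequalities.

With or without such limits, Theorem 11 applies at a cost polynomial in the horizon. With high probability, it returns the exact minimum-energy control of a model whose coefficients are perturbed as in Sect. 2, or correctly reports that such a model is infeasible. Raising the working precision reduces the perturbation in proportion and does not change the bound on the cost.

## 6 Numerical results

We report no experiments. With our constants, the bound on the number of rounds has degree above 1000, so the result is a complexity statement and not a practical method.

## 7 Concluding remarks and future work

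We have shown that a polynomial operation count independent of the accuracy is compatible with a backward error at the level of the roundoff, for both projection and linear programming.

The algorithm is Monte Carlo, and its report "no solution" comes without a certificate. The products formed in Lemma 6 can have very large exponents, so the absence of overflow and underflow is a real assumption. The backward error is normwise, so it may change zero entries and tilt the faces of a box. It would be interesting to obtain the same operation count deterministically, or with an entrywise backward error.
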